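# Near-Optimal Conditional Lower Bounds for Turn-Based Stochastic Games with Few States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Muthukumar and Sidford compute a stationary $\epsilon$-Nash equilibrium of a discounted turn-based stochastic game with $n$ players and $S$ states in time $(1/\epsilon)^{O(nS)}$ times a polynomial. We ask how far this bound can be improved. We fix the discount factor and require equilibrium from every starting state. Our lower bounds assume that $\mathsf{EndOfALine}$ needs time $2^{N^{1-o(1)}}$, and they apply when the exponent grows as a power of $S$.

First, if the number $A$ of actions per state is at least $1/\epsilon$, and $1/\epsilon$ exceeds a fixed polynomial in $S$, then the exponent $nS\log(1/\epsilon)$ is optimal up to a factor $S^{o(1)}$. This covers both two players and one state per player. Second, assuming also the quasilinear PCP conjecture for PPAD, the optimal exponent at small constant accuracy is $S\min\{n,\log A\}$, up to the same factor. Third, under both assumptions and for $A$ and $1/\epsilon$ above a constant, we bound the optimal exponent by
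$$S\cdot\min\{A,\ n\log A,\ n\log(1/\epsilon),\ \epsilon^{-\kappa}\log A\},$$
from below with $\kappa=1/2$ and from above with $\kappa=2$. The reduction stores $\Omega(nS)$ high-precision variables in a game with only $S$ states.

## 1 Introduction

In a turn-based stochastic game (TBSG), the owner of the current state picks an action, every player collects a reward, and the state changes at random. Computing a stationary Nash equilibrium (NE) of a discounted general-sum TBSG is PPAD-hard [JMS22, DGZ23, HN25].

The known reductions spend at least one state per gate of a circuit. Some growth in the number of states is unavoidable. Jin, Muthukumar and Sidford [JMS22, Section 7.2] observed that the equilibrium conditions of a TBSG become linear once each player's value at each state is fixed. Enumerating these $nS$ values gives an $\epsilon$-NE in time
$$\left(\frac{1}{\epsilon(1-\gamma)}\right)^{O(nS)}\cdot\mathrm{poly}(|\mathcal G|),\tag{1}$$
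where $\gamma$ is the discount factor and $|\mathcal G|$ is the input length. Games with simultaneous moves, in contrast, are PPAD-hard with a single state.

Our question is: *which features of (1) belong to the problem, and which belong only to the algorithm?*

- ***Players:*** must the exponent contain the product $nS$, although only one player acts at each state?
- ***Precision:*** could a factor $2^{\mathrm{poly}(S)}$ buy a fixed polynomial dependence on $1/\epsilon$?
- ***Actions:*** how many actions are needed before (1) becomes optimal?

Our answers assume that $\mathsf{EndOfALine}$ instances of length $N$ need time $2^{N^{1-o(1)}}$ (Hypothesis 1). Equilibria must hold from every starting state, a guarantee that the algorithm of [JMS22] provides.

**Players.** The product is necessary. An $\mathsf{EndOfALine}$ instance of length $N$ reduces in polynomial time to a game with $\widetilde O(\sqrt N)$ states, one for each player, at inverse-polynomial accuracy. Such games therefore need time $2^{S^{2-o(1)}}$. The hard games of earlier reductions have a bounded number of actions and can be solved in time $2^{O(S\log S)}$ times a polynomial.

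**Precision.** The base is necessary as well. For no constants $k$ and $c>0$ is there an algorithm with running time $2^{S^k}(|\mathcal G|/\epsilon)^{(nS)^{1-c}}$. The same holds at accuracy $1$ with $1/(1-\gamma)$ in place of $1/\epsilon$.

**Actions.** With few actions, (1) can be beaten. At small constant accuracy the optimal exponent is $S\min\{n,\log A\}$, up to a factor $S^{o(1)}$. This lower bound also uses the quasilinear PCP conjecture for PPAD (Hypothesis 2).

| Regime | Exponent in (1) | Optimal exponent | Hypotheses |
|---|---|---|---|
| $A$, $1/\epsilon$ large polynomials in $S$ | $nS$ | $nS$ | 1 |
| $A=1/\epsilon=2^{S^k}$ | $nS^{k+1}$ | $nS^{k+1}$ | 1 |
| $A$ a large polynomial, $1/\epsilon=2^{S^k}$ | $nS^{k+1}$ | $nS$ | 1 |
| $\epsilon$ a small constant, $A$ above a constant | $nS$ | $S\min\{n,\log A\}$ | 1 and 2 |

*Table 1: Logarithm of the running time for fixed $\gamma$, ignoring $\mathrm{poly}(|\mathcal G|)$. Entries hold up to factors $S^{o(1)}$, when they grow as a power of $S$.*

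**Summary and limitations.** Our bounds match when $\epsilon$ is a small constant, when $\epsilon\le 1/n^2$, and when $A\ge 2^n$. Elsewhere they differ in one term, which is $\epsilon^{-1/2}\log A$ in the lower bound and $\epsilon^{-2}\log A$ in the upper bound. The lower bounds let $S$ grow, so they do not exclude time $f(S)\,\mathrm{poly}(|\mathcal G|/\epsilon)$ for an arbitrarily fast-growing $f$.

**Paper organization.** Section 2 gives definitions, Section 3 states the results, and Section 4 discusses earlier work. Section 5 collects basic facts, and Section 6 gives the algorithms. Sections 7–9 prove the lower bounds.

## 2 Preliminaries

Logarithms are to base 2.

**Games.** A TBSG $\mathcal G$ has $n\ge2$ players and $S$ states. Each state has one owner, and player $i$ owns a nonempty set $\mathcal S_i$ of states, so $n\le S$. Each state has at most $A\ge 2$ actions. Action $a$ at state $s$ gives each player $i$ a reward $r_i(s,a)\in[-1,1]$, and the next state is drawn from $\mathbf p_{s,a}$. All data are rational and listed explicitly. Unless we say otherwise, $\gamma\in(0,1)$ is a fixed rational, and constants may depend on it.

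**Strategies and values.** A stationary strategy $\pi$ gives a distribution $\pi_s$ over the actions of each state. It induces a transition matrix $P^\pi$ and expected rewards $r_i^\pi$. We write
$$V_i^\pi=(I-\gamma P^\pi)^{-1}r_i^\pi,\qquad Q_i^\pi(s,a)=r_i(s,a)+\gamma\,\mathbf p_{s,a}^\top V_i^\pi .$$
The *regret* at $s\in\mathcal S_i$ is $\mathrm{reg}(s)=\max_aQ_i^\pi(s,a)-V_i^\pi(s)$. The *average regret* is $\frac1S\sum_s\mathrm{reg}(s)$.

**Equilibria.** We call $\pi$ an *$\epsilon$-NE* if no player can raise her value at any state by more than $\epsilon$ by deviating. An exact NE always exists [Fin64]. We call $\pi$ a *uniform-start $\epsilon$-NE* if no player can raise the average of her values over all states by more than $\epsilon$.

The default notion in [JMS22] is uniform-start, except in games with one state per player, where each player uses the value at her own state. Lemma 1 transfers our lower bounds to both notions.

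**Hypotheses.** An $\mathsf{EndOfALine}$ instance consists of circuits $\mathsf{succ},\mathsf{pred}:\{0,1\}^\nu\to\{0,1\}^\nu$ with $\mathsf{pred}(0)=0\ne\mathsf{succ}(0)$. A solution is a string $u$ with $\mathsf{pred}(\mathsf{succ}(u))\neq u$, or a string $u\ne0$ with $\mathsf{succ}(\mathsf{pred}(u))\ne u$. We write $N$ for the length of the instance.

**Hypothesis 1.** For no $c>0$ can $\mathsf{EndOfALine}$ be solved in time $2^{O(N^{1-c})}$.

This follows from the exponential time hypothesis for PPAD [BPR16], which asserts a bound of $2^{\widetilde\Omega(N)}$.

A *generalized circuit* [CDT09] has nodes with values in $[0,1]$ and may contain cycles. Each gate has at most two inputs and its own output node. An assignment *$\epsilon$-satisfies* a gate under the following conditions.

- For an arithmetic gate, the output is within $\epsilon$ of the prescribed value. These gates are constants, copies, scalings by a constant in $[0,1]$, and truncated sums and differences.
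- For a comparison gate, the output is within $\epsilon$ of the correct bit whenever the inputs differ by more than $\epsilon$.
- For an AND, OR or NOT gate, the output is within $\epsilon$ of the correct bit whenever that bit is determined by the inputs lying within $\epsilon$ of $0$ or $1$.

**Hypothesis 2** (Quasilinear PCP for PPAD [BPR16])**.** There are constants $\epsilon_*\in(0,1/2)$ and $\delta_*>0$, and a polynomial-time reduction from $\mathsf{EndOfALine}$ to generalized circuits with $N(\log N)^{O(1)}$ gates, with the following property. Any assignment that $\epsilon_*$-satisfies all but a $\delta_*$ fraction of the gates yields a solution in polynomial time.

A proof of this conjecture has been announced [Ope26]. We keep it as an explicit assumption wherever it is used.

## 3 Overview of results and techniques

Define
$$E_\kappa=S\cdot\min\{A,\ n\log A,\ n\log(1/\epsilon),\ \epsilon^{-\kappa}\log A\}.$$

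### 3.1 Upper bounds

**Theorem 1** (Algorithms)**.** For $\epsilon\le1/2$, an $\epsilon$-NE can be computed in time $2^{O(E_2\log S)}\,\mathrm{poly}(|\mathcal G|,\log(1/\epsilon))$.

The term $n\log(1/\epsilon)$ comes from (1). The other terms come from standard small-support arguments.

### 3.2 Lower bounds

Our main result is the following reduction.

**Theorem 2** (Reduction)**.** There is a constant $C$ with the following property. Let $2\le n\le S$, let $S,A,1/\epsilon\ge C$, and put $E=E_{1/2}$. Suppose that either

- (a) $\min\{A,1/\epsilon\}\ge S^C$, or
- (b) Hypothesis 2 holds.

Then every $\mathsf{EndOfALine}$ instance of length $N\le E/(\log S)^C$ can be transformed into a TBSG with $n$ players, $S$ states, at most $A$ actions per state, and $|\mathcal G|\le A\cdot\mathrm{poly}(E)$. The transformation takes time polynomial in $S$, $2^{E/S}$ and the length of the parameters. Any strategy with average regret at most $\epsilon$, and in particular any $\epsilon$-NE, yields a solution in polynomial time.

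**Corollary 1** (Time lower bound)**.** Assume Hypothesis 1. Let $n,A,\epsilon$ be functions of $S$, computable in time $\mathrm{poly}(S)$, that meet the conditions of Theorem 2 for all large $S$. Suppose $E_{1/2}=S^{e+o(1)}$ for a constant $e$. Then for no $c>0$ can an $\epsilon$-NE of these games be found in time $2^{S^{e-c}}\mathrm{poly}(|\mathcal G|)$.

The quantities $E_{1/2}$ and $E_2$ agree up to a constant factor if $\epsilon$ is constant, if $\epsilon\le 1/n^2$, or if $A\ge2^n$. This gives Table 1.

**Corollary 2** (Near-optimality of value enumeration)**.** Assume Hypothesis 1, and fix an integer $k\ge1$ and $c\in(0,1)$. No algorithm finds an $\epsilon$-NE in time
$$2^{S^k}\,(|\mathcal G|/\epsilon)^{(nS)^{1-c}},$$
even if restricted to $n=2$ or to $n=S$. If $\gamma$ is part of the input, the same holds for finding a $1$-NE, with $1-\gamma$ in place of $\epsilon$ in the bound.

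### 3.3 Techniques

The reduction has two steps, which meet at the following problem.

**Definition 1.** A *system* with $d$ variables is a map $F:[0,1]^d\to[0,1]^d$ that can be evaluated at rational points in polynomial time. It has *degree* $\Delta$ if each $F_g$ depends on at most $\Delta$ listed variables and each variable is listed at most $\Delta$ times. Its Lipschitz constant $L\ge1$ is taken in the $\ell_\infty$ norm. A *$\xi$-solution* is a point $x$ with $\|x-F(x)\|_1\le\xi d$.

**Few variables of high precision (Section 7).** We turn an instance of length $N$ into a bounded-degree system with roughly $N/b$ variables of $O(b)$ bits each. Reading bits from a real number is discontinuous. The usual remedy averages over at least as many sample points as there are coordinates, which would cancel the saving. Our system evaluates each of the two circuits once. A two-dimensional clock prevents fixed points where the decoding fails.

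**Many variables per state (Section 8).** A state passes one number to each player, namely her value there. We use a constant fraction of these $nS$ channels. An edge colouring gives each dependency of the system its own channels, so each state must compute up to $\Theta(n)$ functions.

Computing all of them in one action would need exponentially many actions. We therefore let the owner randomize over groups of functions, and additional *watcher* states keep that randomization nearly uniform. The size of the groups governs the trade-off between $A$ and $\epsilon$.

## 4 Related work

**Turn-based games.** PPAD-hardness at constant accuracy was proved in [JMS22] for many players and in [DGZ23] for two. Hansen and Nie [HN25] simplified the two-player proof, gave an explicit constant, and placed the exact two-player problem in PPAD. These reductions use a bounded number of actions per state. By Theorem 1 they cannot give an exponent beyond $O(S\log S)$. We know of no earlier lower bound in which $S$ is multiplied by $n$ or by $\log(1/\epsilon)$.

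**Fine-grained complexity within PPAD.** Babichenko, Papadimitriou and Rubinstein [BPR16] introduced the conjectures that we use. They also grouped variables into blocks with few edges between any two blocks. Rubinstein [Rub16] proved a nearly tight bound for approximate equilibria of bimatrix games, and Golowich [Gol26] studies the fine-grained complexity of approximate equilibria further.

The closest precedent for a quadratic exponent is Rubinstein's intermediate polymatrix game, which has $N^{1/2+o(1)}$ players with $2^{N^{1/2+o(1)}}$ actions each. There, two players interact through a general payoff matrix. In a TBSG, a state affects a player only through one number.

**Techniques we borrow.** Surrounding paths by tubes, with a default displacement elsewhere, is due to Hirsch, Papadimitriou and Vavasis [HPV89]. Applying the default when decoding fails appears in [Rub16]. Packing Boolean variables into a few large ones through a routing structure is familiar from parameterized lower bounds [Mar10].

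Quadratic payoffs for guessing a number are used in [Bab16]. Our watchers adapt the hide-and-seek games of [Alt94, DGP09, CDT09] to a setting where each seeker sees one number per hider. The algorithms adapt the small-support arguments of [Alt94, LMM03].

## 5 Foundational properties

**Lemma 1** (Equilibria have small regret)**.** Each of the following has average regret at most $\epsilon$:

1. an $\epsilon$-NE;
2. a uniform-start $(\epsilon/n)$-NE;
3. when $n=S$, a strategy at which no player can gain more than $\epsilon$ at her own state.

*Proof.* Let $\pi'$ be obtained by letting player $i$ maximize $Q_i^\pi$ at each of her states. Let $\mathbf g$ equal $\mathrm{reg}$ on $\mathcal S_i$ and zero elsewhere. Then
$$V_i^{\pi'}-V_i^\pi=(I-\gamma P^{\pi'})^{-1}\mathbf g\ge\mathbf g.$$
In cases 1 and 3, every regret is therefore at most $\epsilon$. In case 2, we get $\sum_{s\in\mathcal S_i}\mathrm{reg}(s)\le S\epsilon/n$, and we sum over $i$. ∎

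The next lemma is the observation behind (1).

**Lemma 2** (Value certificates, cf. [JMS22])**.** Fix a player $i$, a strategy $\pi$ and a vector $W\in\mathbb R^S$. Suppose
$$\|r_i^\pi+\gamma P^\pi W-W\|_\infty\le\theta,\qquad r_i(s,a)+\gamma\,\mathbf p_{s,a}^\top W\le W(s)+\theta\quad\text{for all }s\in\mathcal S_i\text{ and all }a.\tag{2}$$
Then $i$ gains at most $2\theta/(1-\gamma)$ at any state by deviating.

*Proof.* Every deviation $\pi'$ of $i$ satisfies $r_i^{\pi'}+\gamma P^{\pi'}W\le W+\theta$, so $V_i^{\pi'}\le W+\theta/(1-\gamma)$. Likewise $V_i^\pi\ge W-\theta/(1-\gamma)$. ∎

An exact NE satisfies (2) with $W=V_i^\pi$ and $\theta=0$.

**Lemma 3** (Trading accuracy for horizon)**.** Let $\epsilon\in(0,1)$ and $\gamma'=1-\epsilon(1-\gamma)$. By changing only its transitions, a $\gamma$-discounted game can be turned into a $\gamma'$-discounted game in which all values are multiplied by $1/\epsilon$.

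*Proof.* Put $\lambda=\epsilon\gamma/\gamma'$. Follow the original transition with probability $\lambda$, and otherwise stay in place. Then $I-\gamma'((1-\lambda)I+\lambda P^\pi)=\epsilon(I-\gamma P^\pi)$ for every $\pi$. ∎

## 6 Algorithms for games with few states

### 6.1 Proof of Theorem 1

Let $\pi^*$ be an exact NE with values $V_i^*$ and action values $Q_i^*$. Put $\theta=(1-\gamma)\epsilon/2$. We run the fastest of three algorithms.

**Enumerating values [JMS22].** Enumerate $(W_i)_{i\le n}$ on a grid of mesh $\theta/2$ in $[-\frac1{1-\gamma},\frac1{1-\gamma}]^{nS}$. For each grid point, solve (2) for all players as a linear program in $\pi$. The strategy $\pi^*$ is feasible at the grid point nearest $V^*$. Any feasible $\pi$ is an $\epsilon$-NE by Lemma 2. There are $2^{O(nS\log(1/\epsilon))}$ grid points.

**Enumerating samples.** At each state $s$, draw $k=O(\epsilon^{-2}\log n)$ actions from $\pi^*_s$. By Hoeffding's inequality and a union bound over the players, some sample has its average of $Q_i^*(s,\cdot)$ within $\theta$ of $V_i^*(s)$ for all $i$. Choosing such a sample at every state gives a strategy that satisfies (2) with $W=V_i^*$.

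Enumerate all $A^{kS}$ candidates, and test each by solving the $n$ best-response problems with linear programming. The exponent is $O(S\epsilon^{-2}\log A\log S)$.

**Enumerating supports.** The vector $(V_i^*(s))_i\in\mathbb R^n$ is a convex combination of the vectors $(Q_i^*(s,a))_i$. By Carathéodory's theorem and Lemma 2, some exact NE uses at most $k=\min\{A,n+1\}$ actions per state. Enumerate the at most $A^{kS}$ choices of these actions.

Since $\det(I-\gamma P^\pi)>0$, Cramer's rule expresses "all regrets are zero" as $O(SA)$ polynomial inequalities of degree $O(S)$ in at most $kS$ probabilities. Feasibility of $t$ such inequalities of degree $\delta$ in $v$ variables can be decided in time $(t\delta)^{O(v)}$ times a polynomial in the coefficient length [Ren92].

By bisection, find a box of side $\theta(1-\gamma)/k$ containing an exact NE, and output a rational strategy in that box. It satisfies (2) with the values of that NE. The total time is $(SA)^{O(kS)}\mathrm{poly}(|\mathcal G|,\log(1/\epsilon))$.

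Finally, $k\log(SA)=O(n\log A\log S)$. Also $k\log(SA)=O(A\log S)$: use $k\le A$ when $A\le S^2$, and $k\le2\sqrt A$ otherwise. ∎

### 6.2 The role of the starting state

Lemma 1 loses a factor $n$ for uniform-start equilibria. This is harmless in the first three rows of Table 1. At constant accuracy, however, the uniform-start notion admits an exponent that does not depend on $n$.

**Proposition 1.** For $\epsilon\le1/2$, a uniform-start $\epsilon$-NE can be computed in time $(S/\epsilon)^{O(S/\epsilon)}\mathrm{poly}(|\mathcal G|)$.

*Proof.* Let $\mathbf u$ be the uniform distribution and $o^\pi=(I-\gamma (P^\pi)^\top)^{-1}\mathbf u$ the discounted occupancy vector. A deviation of player $i$ changes nothing before the first visit to $\mathcal S_i$, so it gains at most $2o^\pi(\mathcal S_i)/(1-\gamma)$.

Let $\theta$ be a small constant times $\epsilon$. Guess the vector $\hat o$ obtained by rounding $o^{\pi^*}$ down to multiples of $\theta/S$. Its entries sum to at most $1/(1-\gamma)$, so only $O(1/\epsilon)$ players have $\hat o(\mathcal S_i)>\theta$. Call them heavy, and guess their values to within $\theta/2$.

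Solve the linear program consisting of (2) for the heavy players and $\|\hat o-\mathbf u-\gamma (P^\pi)^\top\hat o\|_1\le2\theta$. For the right guess, $\pi^*$ is feasible.

At any feasible $\pi$, the heavy players gain $O(\theta)$ by Lemma 2. The others gain $O(\theta)$ because $\|o^\pi-\hat o\|_1\le2\theta/(1-\gamma)$. ∎

## 7 Hard systems with few variables

We construct two families of systems. The first needs no hypothesis.

**Proposition 2** (High precision)**.** Let $w\ge2$ be a power of two and $b\ge\log w$ an integer. An $\mathsf{EndOfALine}$ instance of length $N\le wb$ reduces in time $\mathrm{poly}(w,b)$ to finding a $\xi$-solution of a system with
$$d=O(w\log^2w),\qquad\Delta=O(1),\qquad L,\ 1/\xi\le2^{O(b)}.$$

**Proposition 3** (Constant precision)**.** Under Hypothesis 2, $\mathsf{EndOfALine}$ reduces in polynomial time to finding a $\xi$-solution of a system with $d\le N(\log N)^{O(1)}$, where $\Delta,L,\xi$ are constants.

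### 7.1 Evaluating circuits on words

A *word circuit* is an acyclic circuit whose gates output bit strings, called words. Each gate reads at most two words, and each word is read at most twice.

**Lemma 4.** Let $w\ge2$ be a power of two. Consider a Boolean circuit with at most $wb$ gates, each of fan-in and fan-out at most two, counting input and output wires. It can be simulated by a word circuit with $O(w\log^2w)$ gates on words of $2b$ bits. The inputs and the outputs may each be arranged in $w$ words in any prescribed way. Building the word circuit and evaluating its gates take polynomial time.

*Proof.* Let $\ell\ge2$ be a power of two. We first show that any permutation of the bits of $\ell$ words costs $O(\ell\log\ell)$ gates. Draw an edge from the source word of each bit to its target word. This bipartite multigraph is $2b$-regular, so it splits into $2b$ perfect matchings.

The Beneš network [Ben65] has $O(\ell\log\ell)$ nodes of in- and out-degree at most two. It routes any permutation of $\ell$ terminals on vertex-disjoint paths, which can be found in polynomial time. Put a word at each node, and route the $j$th matching in the $j$th bit position. One more layer at each end permutes the bits within words.

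Now cut the Boolean gates, in topological order, into $w$ segments of at most $b$ gates. For an interval $J$ of $\ell$ segments, at most $2b\ell$ wires enter $J$ and at most $2b\ell$ leave it. We build a word circuit from $\ell$ words holding the entering wires to $\ell$ words holding the leaving wires. For $\ell=1$, one gate suffices. Otherwise, split $J$ into halves $J_1,J_2$ and proceed as follows.

1. Move the wires entering $J_1$ into the first $\ell/2$ words, and the other entering wires into the last $\ell/2$. Apply the circuit for $J_1$ to the first half.
2. Move all wires entering $J_2$ into the last $\ell/2$ words, and the wires from $J_1$ that leave $J$ into the first $\ell/2$. Apply the circuit for $J_2$ to the last half.
3. Permute the result into the required arrangement.

The size satisfies $T(\ell)\le2T(\ell/2)+O(\ell\log\ell)$, so $T(w)=O(w\log^2w)$. ∎

### 7.2 A fixed-point map with one evaluation of each circuit

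Cut the strings in $\{0,1\}^\nu$ into at most $w$ pieces of at most $b$ bits. This identifies them with the integer points of a box $\mathcal B=\prod_j[0,2^{\nu_j}-1]$.

We use the following notation.

- $\langle t\rangle$ is the projection of $t$ onto $[0,1]$, and $\Pi(t)$ is its projection onto $[-4,4]$.
- $\psi(t)=\langle2-8t\rangle$. It equals $1$ for $t\le1/8$ and $0$ for $t\ge1/4$.
- $R(t)$ is the nearest integer when $t$ is within $1/4$ of an integer, and is linear between these intervals. It acts coordinatewise on vectors.
- $\mathrm{dist}(X)$ is the $\ell_1$ distance from $X$ to the nearest integer point.

The main variables are $x=(X,Y)\in\mathcal B^2$ and a clock $(p,z)\in[-4,4]^2$. We also use vectors $\sigma^+,\sigma^-\in\mathcal B$. Call them *faithful* if, for all integer points $u$ and $v$,
$$\|X-u\|_\infty\le\tfrac14\ \Rightarrow\ \sigma^+=\mathsf{succ}(u),\qquad\|Y-v\|_\infty\le\tfrac14\ \Rightarrow\ \sigma^-=\mathsf{pred}(v).$$
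Nothing is required of them otherwise.

Put $\lambda=\langle p\rangle$, $\tau=\langle z\rangle$ and $\rho=\max\{|p|,|z|\}$. Define
$$
\begin{aligned}
c^+&=\big(R(X),\ (1-\tau)R(X)+\tau\sigma^+\big),&\quad \phi^+&=\psi\big(\mathrm{dist}(X)+\|x-c^+\|_1\big),\\
c^-&=\big((1-\tau)R(Y)+\tau\sigma^-,\ R(Y)\big),& \phi^-&=\psi\big(\mathrm{dist}(Y)+\|x-c^-\|_1\big)\cdot\langle\|R(Y)\|_1\rangle,\\
c&=\lambda c^++(1-\lambda)c^-,& \phi&=\lambda\phi^++(1-\lambda)\phi^-,\\
\chi&=\langle2-2|\rho-2|\rangle,& \omega&=\psi(\|x\|_1)\cdot\langle-z\rangle,\\
G&=(1-\omega)(2-\rho)+\omega(2-p),& H&=(1-\omega)\chi\phi+\omega.
\end{aligned}\tag{3}
$$

As the clock travels once around the square $\rho=2$, the target $c$ moves from $(u,u)$ through $(u,v)$ to $(v,v)$, where $v=\mathsf{succ}(u)$. The quantity $\phi$ records whether $x$ is on such a track. On this square, the clock can rest only when $\phi$ is fractional, which happens only where a track ends. The term $\omega$ removes the end at the known source.

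**Lemma 5.** Let $\zeta=1/100$. Suppose that $\sigma^\pm$ are faithful and
$$\|x-\langle2z+7\rangle c\|_1\le\zeta,\qquad|p-\Pi(p+G)|\le\zeta,\qquad|z-\Pi(z+H-\tfrac12)|\le\zeta.\tag{4}$$
Then rounding $X$ or rounding $Y$ gives a solution of the $\mathsf{EndOfALine}$ instance.

*Proof.* Suppose that neither rounding is a solution.

If $z\ge4-\zeta$, then $\chi=\omega=0$, so $H=0$. If $z\le-4+\zeta$, then $\|x\|_1\le\zeta$, so $\omega=1$ and $H=1$. Both contradict the third inequality of (4). Hence $|z|<4-\zeta$, and that inequality gives
$$|H-\tfrac12|\le\zeta.\tag{5}$$
In particular, $\omega<1$.

**Case 1: $0<\omega<1$.** Here $z<0$ and $\|x\|_1<1/4$, so $\tau=0$ and $c^+=c^-=0$. By (4), $\|x\|_1\le\zeta$. Thus $\phi^+=1$, $\phi^-=0$ and $\omega=\langle-z\rangle$. It follows that $\phi=\lambda$ and $|z|<1$. There are four ranges for $p$.

- If $p<-3/2$, then $\phi=0$ and $H=\omega$. By (5), $G=2+(2\omega-1)|p|\ge2-8\zeta$.
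- If $|p|\le3/2$, then $G\ge1/2$.
- If $p\ge5/2$, then $G=2-p\le-1/2$.
- If $3/2<p<5/2$, then $\chi=\phi=1$, so $H=1$.

The first three contradict the second inequality of (4). The last contradicts (5).

**Case 2: $\omega=0$.** By (5), $\chi>0$, so $|p|\le\rho<3$. The second inequality of (4) then gives $|2-\rho|=|G|\le\zeta$. Consequently $\chi=1$, $0<\phi<1$ and $\|x-c\|_1\le\zeta$.

If $\lambda=1$, then $\phi^+>0$, so $R(X)$ is an integer point. Since $c=c^+$, the argument of $\psi$ in $\phi^+$ is at most $2\zeta$. Thus $\phi=1$, a contradiction. If $\lambda=0$, then $R(Y)$ is a nonzero integer point, and again $\phi=1$.

So $0<\lambda<1$. Then $|p|<1$, which forces $|z|\ge2-\zeta$ and $\tau\in\{0,1\}$. We claim that $c^+=c^-$ is an integer point $(u,v)$. At least one of $\phi^+,\phi^-$ is positive.

- Suppose $\phi^+>0$. Then $x$ is within $1/4$ of the integer point $c^+=(u,v)$, where $v=u$ if $\tau=0$ and $v=\mathsf{succ}(u)$ if $\tau=1$. In the latter case $\mathsf{pred}(v)=u$, because $u$ is not a solution. Faithfulness gives $c^-=(u,v)$.
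- Suppose $\phi^->0$. Then $x$ is within $1/4$ of the integer point $c^-=(u,v)$ with $v\neq0$, where $u=v$ if $\tau=0$ and $u=\mathsf{pred}(v)$ if $\tau=1$. In the latter case $\mathsf{succ}(u)=v$, because $v$ is not a solution. Faithfulness gives $c^+=(u,v)$.

Now $\|x-(u,v)\|_1\le\zeta$. Hence $\phi^+=1$, and $\phi^-=1$ unless $v=0$. Since $\phi<1$, we have $v=0$.

If $\tau=1$, then $u=\mathsf{pred}(0)=0$ and $\mathsf{succ}(0)=0$, which is excluded. If $\tau=0$, then $u=0$ and $z\le-1$, so $\omega=1$, contrary to the assumption of this case. ∎

### 7.3 Proofs of the propositions

*Proof of Proposition 2.* After adding copy gates, $\mathsf{succ}$ and $\mathsf{pred}$ have $O(wb)$ gates of fan-in and fan-out at most two. Apply Lemma 4, with words of $O(b)$ bits, to $\mathsf{succ}$ on input $X$ and to $\mathsf{pred}$ on input $Y$.

**Word variables.** Introduce a real variable for each word, viewed as an integer. Its map applies $R$ to its at most two inputs and then evaluates the multilinear interpolation of the word gate. This map is $2^{O(b)}$-Lipschitz. Let $\sigma^\pm$ be the result of applying $R$ to the output words.

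Suppose every word equation holds to within $1/4$. If $X$ is within $1/4$ of an integer point, then by induction every word of its circuit is within $1/4$ of the correct value. The same holds for $Y$. So $\sigma^\pm$ are faithful, whatever the depth of the word circuits.

**Remaining variables.** Compute (3) from $x$, $p$, $z$ and the output words, using $O(w)$ further variables. Sums use binary trees of additions, and scalars are distributed by binary trees of copies. The maps of $x$, $p$ and $z$ are $\langle2z+7\rangle c$, $\Pi(p+G)$ and $\Pi(z+H-\frac12)$, respectively. The degree is $O(1)$.

Give each variable an interval of length between $1$ and $2^{O(b)}$ containing its possible exact values, and truncate its map to this interval.

**Precision.** The computation of (3) has $O(1)$ stages. Each stage is either one layer of $2^{O(b)}$-Lipschitz maps, or a collection of trees that increases errors by a factor $O(w)\le2^{O(b)}$. Hence (4) holds if every equation is satisfied to within a suitable $2^{-O(b)}$.

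Rescale all intervals to $[0,1]$. In a $\xi$-solution each residual is at most $d\xi$, and $d\le 2^{O(b)}$. So a suitable $\xi=2^{-O(b)}$ suffices, and Lemma 5 recovers a solution. ∎

*Proof of Proposition 3.* Let the generalized circuit have $d$ gates, and use one variable per gate. At most $\delta_*d/2$ nodes are read by more than $4/\delta_*$ gates. Replace these nodes, and any node that is not an output, by the constant $0$, both wherever they are read and in the final assignment.

For an arithmetic gate, let $F_g$ be its prescribed function. For a comparison $x<y$, use $\langle\frac12+\frac{y-x}{2\epsilon_*}\rangle$. For a Boolean gate, apply $t\mapsto\langle\frac{t-\epsilon_*}{1-2\epsilon_*}\rangle$ to the inputs, followed by $\min$, $\max$ or $t\mapsto1-t$. The degree and the Lipschitz constant are bounded.

Take $\xi=\epsilon_*\delta_*/2$. In a $\xi$-solution, at most $\delta_*d/2$ residuals exceed $\epsilon_*$. Every other gate whose output was not replaced is $\epsilon_*$-satisfied. ∎

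## 8 Embedding a system in a game with few states

**Proposition 4.** Consider a system with parameters $d,\Delta,L$, and let $\xi\in(0,1)$. Let $h,q,n,S$ be positive integers, put $m=hq$, and suppose that
$$2\le n\le S,\qquad(m=1\ \text{ or }\ 3m\le n),\qquad S\ge8\max\{m,\Delta\},\qquad d\le\frac{mS}{16\Delta}.$$
Put $K=\lceil96\Delta^2L^2/\xi\rceil$. There is a TBSG with $n$ players, $S$ states and at most $h(K+1)^{\Delta q}$ actions per state, in which any strategy with average regret at most
$$\epsilon_0=\frac{\gamma}{2304\,h^2K^8}$$
yields a $\xi$-solution in polynomial time. The game can be built in time polynomial in $S$, the number of actions and the description of the system.

### 8.1 Assigning computations to states

Put $k=\lfloor(S-1)/(4m)\rfloor$ and $B=\lfloor S/(8\Delta)\rfloor$. Then
$$\Delta B\le S/8\le mk<S/4,\qquad d\le mB.$$
Replace the system by $\lfloor mB/d\rfloor$ disjoint copies. A $\xi$-solution of the union restricts to a $\xi$-solution of some copy. We may therefore assume $mS/(32\Delta)\le d\le mB$. Split the variables into $m$ *banks* of size at most $B$.

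There are two teams of players, $(0,i)$ and $(1,i)$ for $i\in[m]$. Player $(t,i)$ owns $k$ *worker* states $(t,i,l)$, $l\in[k]$. The number of workers is $W=2mk\ge S/4$.

A worker $s$ of team $t$ holds $m$ *tasks* $(s,j)$, $j\in[m]$. The *reader* of task $(s,j)$ is player $(1-t,j)$. There are $2m^2k\le16\Delta d$ tasks in all.

Each task $\tau$ will have an $L$-Lipschitz function $f_\tau:[0,1]^\Delta\to[0,1]$ and input tasks $\tau_1,\dots,\tau_\Delta$. We require that *the reader of every input of $\tau$ is the owner of the state holding $\tau$.*

Call $e=(g,g')$ a *wire* if $F_{g'}$ lists variable $g$. Form a bipartite multigraph with one edge per wire, from the bank of $g$ on the left to the bank of $g'$ on the right. Its maximum degree is at most $\Delta B\le mk$. By König's theorem, we can compute a proper edge colouring with colours $(j,l)\in[m]\times[k]$.

A wire $e=(g,g')$ from bank $i$ to bank $i'$ with colour $(j,l)$ receives two tasks:
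$$\mathrm{eval}(e)=((0,i,l),j),\qquad\mathrm{copy}(e)=((1,j,l),i').$$
Because the colouring is proper, no task is assigned twice.

The task $\mathrm{eval}(e)$ applies $F_g$ to the tasks $\mathrm{copy}(e')$ of the wires $e'$ entering $g$. The task $\mathrm{copy}(e)$ copies $\mathrm{eval}(e)$. The requirement on readers holds in both cases. Unassigned tasks compute $0$. Pad the input lists with ignored tasks that have the right reader.

For an assignment $y$ of numbers in $[0,1]$ to the tasks, put
$$\mathrm{err}(\tau)=|y_\tau-f_\tau(y_{\tau_1},\dots,y_{\tau_\Delta})|.$$

**Lemma 6.** If the average of $\mathrm{err}(\tau)$ over all tasks is at most $6\Delta L/K$, then $y$ yields a $\xi$-solution.

*Proof.* Let $x_g$ be the value of $F_g$ on the numbers $y_{\mathrm{copy}(e)}$ of the wires entering $g$. For each wire $e=(g,g')$,
$$|y_{\mathrm{copy}(e)}-x_g|\le\mathrm{err}(\mathrm{copy}(e))+\mathrm{err}(\mathrm{eval}(e)).$$
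Therefore $\|x-F(x)\|_1\le L\sum_\tau\mathrm{err}(\tau)\le L\cdot16\Delta d\cdot6\Delta L/K\le\xi d$. ∎

### 8.2 The game

Put $\beta=K^{-2}$ and $\eta=1/(288hK^4)$. Split the tasks of each worker into $h$ *slots* of $q$ tasks.

The $m$ workers with a given team and index $l$ have distinct owners. Split them into *groups* of $h$. Each group gets $h$ *watcher* states $w_1,\dots,w_h$. There are $h$ additional players, and watcher player $\alpha$ owns the state $w_\alpha$ of every group. If $h=1$, omit the watchers, their player, and all terms below that involve them.

There is also an absorbing sink with zero rewards, owned by an arbitrary player. Unspecified rewards are zero, and unspecified transition probability goes to the sink.

**Worker actions.** The owner chooses a slot $\alpha\in[h]$ and, for each task $\tau$ in that slot, a guess $z_\tau\in\{0,\frac1K,\dots,1\}^\Delta$ of its inputs. The effects are as follows.

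- The reader of each task $\tau$ in the slot receives $-f_\tau(z_\tau)$.
- Watcher player $\alpha$ receives $1$.
- The owner receives $-\frac{\gamma\eta\beta}{h\Delta q}\sum_{\tau,j}z_{\tau,j}^2$.
- Play moves to the group's watcher $w_\alpha$ with probability $\eta$.
- For each $\tau$ in the slot and each $j\in[\Delta]$, play moves to the state holding $\tau_j$ with probability $\frac{2\eta\beta}{\Delta q}(1-z_{\tau,j})$. Probabilities with the same destination are added.

**Watcher actions.** The owner may *pass*, which leads to the sink, or *inspect* a worker $s$ of the group. Inspection gives $-1$ to the owner of $s$ and $-\gamma\eta/h$ to the watcher's owner. It leads to $s$ with probability $\eta$.

**Padding.** We have used at most $4mk+1\le S$ states and at most $n$ players. Add sinks to reach $S$ states. To reach $n$ players, repeatedly take a state from a player who owns several, and give it to a new player with the same reward function. This changes no regret, so we analyze the game with its original owners.

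### 8.3 Analysis

Fix a strategy with average regret at most $\epsilon_0$. Let $\mu_{s\alpha}$ be the probability that worker $s$ chooses slot $\alpha$. Let $\lambda_{\alpha s}$ be the probability that the watcher $w_\alpha$ of its group inspects $s$. For each task define
$$\ell_\tau=h\cdot\mathbb E\big[\mathbf 1\{\text{the slot of }\tau\text{ is chosen}\}\,f_\tau(z_\tau)\big],\qquad y_\tau=\min\{1,\ell_\tau\}.$$
The reader of $\tau$ has expected immediate reward $-\ell_\tau/h$ at the state holding $\tau$.

Define one-step payoffs by
$$
\begin{aligned}
U_s(\alpha,z)&=-\lambda_{\alpha s}-\frac{\beta}{h\Delta q}\sum_{\tau\text{ in slot }\alpha}\ \sum_{j=1}^{\Delta}\Big(z_{\tau,j}^2+2(1-z_{\tau,j})\ell_{\tau_j}\Big),\\
U_{w_\alpha}(\text{inspect }s)&=\mu_{s\alpha}-\tfrac1h,\qquad U_{w_\alpha}(\text{pass})=0.
\end{aligned}\tag{6}
$$
For a worker or watcher $t$, let $\varrho_t=\max_aU_t(a)-\mathbb E_{a\sim\pi_t}U_t(a)\ge0$.

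**Lemma 7** (One-step regret)**.** $\sum_t\varrho_t\le W/(hK^4)$.

*Proof.* Every action avoids the sink with probability at most $\eta(1+2\beta)\le3\eta\le1/2$. Hence all values lie in $[-2,2]$, and $|V_i^\pi(t)-r_i^\pi(t)|\le6\eta$ for all $i$ and $t$.

Let $i$ own $t$. Replacing $V_i^\pi$ by $r_i^\pi$ in the definition of $Q_i^\pi(t,a)$ gives exactly $\gamma\eta\,U_t(a)$. Thus
$$\left|\frac{Q_i^\pi(t,a)}{\gamma\eta}-U_t(a)\right|\le18\eta,\qquad\text{so}\qquad\varrho_t\le\frac{\mathrm{reg}(t)}{\gamma\eta}+36\eta.$$
Both $\epsilon_0/(\gamma\eta)$ and $36\eta$ equal $1/(8hK^4)$. Summing over $t$ gives at most $S/(4hK^4)\le W/(hK^4)$. ∎

**Lemma 8** (Slots are nearly uniform)**.** The average over workers of $I_s=\sum_\alpha|\mu_{s\alpha}-1/h|$ is at most $4/K^2$.

*Proof.* This is trivial for $h=1$, so let $h>1$. A worker can choose a uniform slot and set all guesses to $1$, which earns $-\frac1h\sum_\alpha\lambda_{\alpha s}-\beta/h$. Her current payoff is at most $-\sum_\alpha\mu_{s\alpha}\lambda_{\alpha s}$, since every summand in (6) is nonnegative. Therefore
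$$\varrho_s\ge\sum_\alpha\lambda_{\alpha s}\Big(\mu_{s\alpha}-\frac1h\Big)-\frac\beta h.$$

A watcher can earn $\max_s(\mu_{s\alpha}-1/h)_+$, where $s$ ranges over the $h$ workers of its group. Therefore
$$\varrho_{w_\alpha}\ge\frac1h\sum_s\Big(\mu_{s\alpha}-\frac1h\Big)_+-\sum_s\lambda_{\alpha s}\Big(\mu_{s\alpha}-\frac1h\Big).$$

Add these inequalities over all workers and watchers. The terms containing $\lambda$ cancel, and $\sum_\alpha(\mu_{s\alpha}-1/h)_+=I_s/2$. By Lemma 7,
$$\frac1{2h}\sum_sI_s-\frac{W\beta}h\le\frac W{hK^4}.$$
So the average of $I_s$ is at most $2(K^{-2}+K^{-4})\le4/K^2$. ∎

**Lemma 9** (Guesses are accurate)**.** For a worker $s$, let
$$M_s=\mathbb E\Big[\frac1{\Delta q}\sum_{\tau\text{ in the chosen slot}}\ \sum_j(z_{\tau,j}-y_{\tau_j})^2\Big].$$
The average of $M_s$ over workers is at most $2/K^2$.

*Proof.* Fix $\ell\ge0$ and let $y=\min\{1,\ell\}$. The cost $J(z)=z^2+2(1-z)\ell$ differs from $(z-\ell)^2$ by a constant. Hence $J(z)-J(y)\ge(z-y)^2$ for $z\in[0,1]$.

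The grid point $\hat y$ nearest to $y$ satisfies $J(\hat y)-J(y)\le K^{-2}$. Indeed, $\hat y=y$ if $\ell\ge1$, and otherwise the difference is $(\hat y-y)^2$.

Let the worker keep her distribution over slots and replace every guess by the corresponding $\hat y$. This shows that $\varrho_s\ge\frac\beta h(M_s-K^{-2})$. Sum over $s$, and apply Lemma 7 with $\beta=K^{-2}$. ∎

*Proof of Proposition 4.* Let $\tau$ lie in slot $\alpha$ of worker $s$, and put $f^*_\tau=f_\tau(y_{\tau_1},\dots,y_{\tau_\Delta})\in[0,1]$. Then
$$\mathrm{err}(\tau)\le|\ell_\tau-f^*_\tau|\le hL\,\mathbb E\Big[\mathbf 1\{\alpha\text{ is chosen}\}\sum_j|z_{\tau,j}-y_{\tau_j}|\Big]+|h\mu_{s\alpha}-1|.$$
By the Cauchy–Schwarz inequality, the average over the $hq$ tasks of $s$ is at most $\Delta L\sqrt{M_s}+I_s$.

By concavity of the square root and Lemmas 8 and 9, the average over all tasks is at most
$$\frac{\sqrt2\,\Delta L}K+\frac4{K^2}\le\frac{6\Delta L}K.$$
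Lemma 6 completes the proof. ∎

## 9 Combining the reductions

*Proof of Theorem 2.* Put
$$D=E/S,\qquad b_0=\log\min\{A,1/\epsilon\},\qquad n_0=\max\{1,\lfloor n/8\rfloor\}.$$
Then $n_0\ge n/16$, $b_0\le D\le nb_0$ and $\min\{n,\log A\}\le D$. For constant $\Delta$ and large $S$, every $m\le n_0$ meets the first three conditions of Proposition 4. Let $C_1$ be a constant to be fixed in Case 1. The constant $C\ge C_1$ is chosen last.

**Case 1: $b_0\ge C_1\log S$.** This case includes (a), and it does not use Hypothesis 2. Take $q=1$ and $h=m=n_0$. Choose a power of two $w=\Theta(nS/\log^2S)$, at most $S^2$, and small enough that the system of Proposition 2 has $d\le mS/(16\Delta)$.

For any $b\ge2\log S$ we have $b\ge\log w$, $h\le2^b$ and $K\le2^{O(b)}$. So there is a constant $C_2$ such that the number of actions and $1/\epsilon_0$ are both at most $2^{C_2b}$.

Set $b=\lfloor b_0/C_2\rfloor$ and $C_1=3C_2$. Then $b\ge2\log S$, there are at most $2^{b_0}\le\min\{A,2^D\}$ actions, and $\epsilon_0\ge\epsilon$. The reduction accepts every length up to
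$$wb=\Omega(nSb_0/\log^2S)\ge\Omega(E/\log^2S).$$

**Case 2: $b_0<C_1\log S$.** Here (b) holds. We use Proposition 3, for which $K$ and $a=(K+1)^\Delta$ are constants. There is a constant $c_0>0$ such that $h\le c_0\epsilon^{-1/2}$ implies $\epsilon_0\ge\epsilon$. Put $M=\min\{A,n,\epsilon^{-1/2}\log A\}$, so that $D=O(M\log S)$.

- If $A<S^2$, take $q=1$ and $h=\lfloor\min\{n_0,\ A/a,\ c_0\epsilon^{-1/2}\}\rfloor$. There are at most $ha\le A$ actions. Since $\log A<2\log S$, we have $m=\Omega(M/\log S)$.
- If $A\ge S^2$, take $q=\min\{n_0,\lfloor\log A/(2\log a)\rfloor\}$ and $h=\lfloor\min\{n_0/q,\ c_0\epsilon^{-1/2}\}\rfloor$. There are at most $ha^q\le S\sqrt A\le A$ actions, and $m=\Omega(M)$.

For large $C$, both choices give $h,q\ge1$, $m\le n_0$ and $mS=\Omega(E/\log^2S)$.

In this case $N\le E=O(S^2\log S)$, so $d\le N(\log S)^{O(1)}$. Thus $N\le E/(\log S)^C$ implies $d\le mS/(16\Delta)$ for large $C$. Since $q\le D$, the number of actions is at most $S\cdot2^{O(D)}$.

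In both cases, each number in the game has $\mathrm{poly}(E)$ bits. The bounds on $|\mathcal G|$ and on the construction time follow. The claim about $\epsilon$-NE follows from Lemma 1. ∎

*Proof of Corollary 1.* Note that $e\ge1$. We may assume $c\le1$. Given an instance of length $N$, take $S=\Theta(N^{1/(e-c/2)})$, after decreasing $c$ slightly so that this exponent is rational. For large $N$ we have $N\le E_{1/2}/(\log S)^C$, so Theorem 2 applies.

Building the game takes time $2^{S^{e-1+o(1)}}$. Building it, running the supposed algorithm and decoding the output together take time
$$2^{O(S^{e-3c/4})}=2^{O(N^{1-c'})}$$
for some $c'>0$. This contradicts Hypothesis 1. ∎

*Proof of Corollary 2.* Take $A=1/\epsilon=2^{S^k}$. For large $S$, condition (a) holds and $E_{1/2}=nS^{k+1}$. The games of Theorem 2 have $|\mathcal G|\le2^{O(S^k)}$.

On these games, the logarithm of the supposed running time is
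$$O\big(S^k(nS)^{1-c}\big)=O\big(E_{1/2}/S^c\big).$$
For $n=2$ or $n=S$, the proof of Corollary 1 gives a contradiction.

For the last claim, apply Lemma 3 to these games. A $1$-NE of the new game is an $\epsilon$-NE of the old one, and $1/(1-\gamma')=O(1/\epsilon)$. The same estimate applies. ∎
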